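# Auditing Token Misreporting Without Model Access, Using Continuations or Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that charges per token can overcharge by reporting a false tokenization of the text its language model generated. The existing statistical audit for this behavior needs the model's next-token probabilities, and its authors ask whether the tokenizer alone could suffice. We show that it does, as long as the provider leaves the text unchanged and accepts requests to continue a given token sequence. Our audit controls the false positive rate for every model. For every model that can stop with positive probability at each step, it detects every adaptive policy whose expected overcharge stays bounded away from zero.

For policies that split tokens, we determine the minimax number of requests: $\Theta(L^4\log(1/\alpha)/(\gamma\varepsilon^2))$ for small $\gamma$ and $\varepsilon/L$. Here $L$ bounds the response length, $\varepsilon$ is the overcharge, $\alpha$ is the false positive rate, and $\gamma$ is a lower bound on the probability that the text after a token does not extend it to a longer token. For arbitrary policies, the cost is polynomial when the maximum token length is fixed, and an exponential dependence on that length is unavoidable.

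Finally, for almost every model, the dependence of the visible output on the temperature determines the distribution of the token count. This includes hidden tokens if the output shows whether it was truncated. It yields an audit without continuation requests, though with no bound on its cost.

## 1 Introduction

Most users of large language models (LLMs) reach them through a provider, who runs the model privately and bills for each token it generates. The user can read the response but cannot see how it was produced.

This matters because a text has many tokenizations. If the model emits the token |sunflower|, the provider can report |sun|flower| and charge twice as much. Velasco et al. (2025a) showed that pay-per-token pricing rewards such behavior. An unusual tokenization is no proof of fraud, since models sometimes produce one on their own (Geh et al., 2024).

Velasco et al. (2025b) proposed a sequential audit in response. It computes a baseline token count from the model's next-token probabilities and tests whether the bills exceed it. For a proprietary model, the audit can therefore run only after the provider grants access. The authors expect every effective audit to need some access to the model, since the baseline has to come from somewhere. They leave open whether access to the tokenizer could be enough.

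We show that the baseline can be obtained from the provider under audit, even if it misreports on the very requests used to build that baseline. We keep the assumption of Velasco et al. (2025b) that misreporting leaves the text unchanged. We add the ability to request the continuation of a token sequence or, alternatively, to set the temperature. If the auditor can only send ordinary prompts, no such audit exists (Proposition 1).

**Our contributions.** The first two results use continuation requests. Their costs depend on the model's *margin* $\gamma$, defined in Section 2, which is positive for every model with full-support next-token distributions.

1. We give an audit that needs only the vocabulary and the maximum response length. It is valid for every model. If $\gamma>0$, it detects every text-preserving adaptive policy that overcharges by at least some $\varepsilon>0$ per response in expectation. For a fixed maximum token length, its expected cost is polynomial in $L$, the vocabulary size, $1/\gamma$ and $1/\varepsilon$ (Theorem 4 and Corollary 5).
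2. Both policies in the experiments of Velasco et al. (2025b) split tokens. For such policies, we construct a baseline that misreporting can lower but can barely raise. Its cost does not depend on the vocabulary, and we prove a matching lower bound (Theorem 6). Arbitrary policies are exponentially harder in the maximum token length (Proposition 7).
3. For almost every model, any other model with the same text distribution at sufficiently many temperatures has the same distribution of token counts. This remains true when part of the response is hidden, provided that truncation is visible (Theorem 8). The resulting audit is consistent, but we prove no rate for it.

**Further related work.** Sun et al. (2025) and Wang et al. (2025) audit hidden reasoning tokens using artifacts or training data supplied by the provider. Hoque et al. (2026) attack these two audits and that of Velasco et al. (2025b), and argue for evidence outside the provider's control. Du et al. (2026) obtain such evidence from trusted hardware or cryptographic proofs. Chen et al. (2026) give a black-box test, based on response lengths, for providers that make responses longer. To our knowledge, no earlier audit of tokenizations has guarantees without a trusted model or verified execution.

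Our continuation requests are a form of conditional sampling, which has been used to learn and compare sequence models (Kakade et al., 2023; Price et al., 2026). There, the returned tokens are trusted. Here, an adversary chooses the token boundaries.

Several of our tools are known. Letting an untrusted party certify only lower bounds on probabilities goes back to Goldwasser and Sipser (1986). We estimate reciprocal probabilities by waiting times, in the spirit of Haldane (1945) and of the rejection-based weights of Lipkin et al. (2025). We combine weights across steps as in nested sequential Monte Carlo (Naesseth et al., 2015). The test is a standard exponential supermartingale (Ramdas et al., 2023). The temperature argument factors exponential sums as polynomials, following Ritt (1927), and uses Newton polytopes (Gao, 2001).

## 2 Auditing Without Model Access as a Sequential Hypothesis Test

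The vocabulary $\mathcal V$ is a finite set of nonempty strings of at most $k$ characters. It contains an end token $\bot$, a single character that occurs in no other token. For a token sequence $t$, we write $\mathrm{str}(t)$ for its text and $\mathrm{len}(t)$ for its number of tokens. A response is *complete* once it ends in $\bot$ or has $L$ tokens.

Prompts come from a finitely supported distribution $P^Q$. A *context* $x=(q,t)$ is a prompt together with a partial or complete response, and $xu$ denotes $x$ extended by the token $u$. A *model* assigns a distribution $P(\cdot\mid x)$ on $\mathcal V$ to every incomplete context.

The *continuation* $T\sim P_x$ consists of the tokens generated from $x$ until the response is complete. It is empty if $x$ is already complete. We write
$$\mu(x)=\mathrm{len}(t)+\mathbb E_{T\sim P_x}[\mathrm{len}(T)]\in[0,L],$$
and $\mu(q)$ when $t$ is empty.

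**The provider.** On a *request* $x$, the provider draws a fresh $T\sim P_x$ and reports a token sequence $\widetilde T$ with $\mathrm{str}(\widetilde T)=\mathrm{str}(T)$. Its *policy* may depend on $x$, $T$, the model and the entire past interaction. A policy is

- *faithful* if $\widetilde T=T$;
- *static* if it ignores the past;
- *splitting* if it replaces each token of $T$ by one or more tokens that spell it.

A *billed request* is a fresh prompt $Q\sim P^Q$ with $t$ empty. We assume that the report on such a request is a complete response, since anything else exposes the provider at once. Its overcharge is $\Delta=\mathrm{len}(\widetilde T)-\mathrm{len}(T)$. A policy has *intensity at least $\varepsilon$* if $\mathbb E[\Delta\mid\text{past}]\ge\varepsilon$ on every billed request.

**The auditor.** The auditor knows $\mathcal V$ and $L$ and can sample prompts. It makes requests adaptively and may *flag* the provider at any time. The audit has *level $\alpha$* on a model if it flags a faithful provider of that model with probability at most $\alpha$.

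Ordinary prompts are not enough. (All proofs are in Appendix A.)

**Proposition 1.** *Suppose that an audit only makes requests with $t$ empty and has level $\alpha$ on every model. Then it flags any static policy with probability at most $\alpha$.*

**The margin.** Let $\mathrm{head}(s)$ be the longest token that is a prefix of the text $s$. The auditor can compute it, and the policy has no effect on it. Define
$$a(x,u)=\Pr_{T\sim P_{xu}}\big[\mathrm{head}(u\,\mathrm{str}(T))=u\big].$$
This is the probability that the text following $u$ does not extend it to a longer token. The *margin* of the model is the minimum of $a(x,u)$ over all incomplete contexts $x$ and tokens $u$. No token is extended by $\bot$, so the margin is at least $\min_x P(\bot\mid x)$.

## 3 An Auditing Framework Based on Continuations

Fix $0<\varepsilon\le L$ and $0<\gamma\le1$. A *baseline routine* takes a prompt $q$, makes requests, and returns a number $B\ge0$. We need two properties, both conditional on $q$ and on the past.

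- **Completeness.** If the provider is faithful, then $\mathbb E[B]\ge\mu(q)-\varepsilon/8$ and $\mathbb E[B^2]\le3L^2$.
- **Soundness.** Under the provider's policy, $\mathbb E[B]\le\mu(q)+\varepsilon/2$.

### 3.1 Estimating the Average Length from an Untrusted Provider

**Arbitrary policies.** The first routine builds a response one token at a time. At each step, it checks that restarting the model after the reported first tokens reproduces the distribution of the head of the text. This determines the distribution of the first token, because the linear map from first tokens to heads is triangular with diagonal at least $\gamma$.

> **Algorithm 1.** Set $\theta=\varepsilon\gamma^k/(2L^2)$ and $N=\lceil32(|\mathcal V|+\log(8L^2/\varepsilon))/\theta^2\rceil$. Start at $x=(q,\varnothing)$. While $x$ is incomplete:
>
> 1. For $j=1,\dots,N$, request $x$. Let $u_j$ be the first reported token and $y_j$ the head of the text. Then request $xu_j$, receive a text $s'_j$, and set $y'_j=\mathrm{head}(u_js'_j)$.
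> 2. If the empirical distributions of $(y_j)$ and $(y'_j)$ are more than $\theta$ apart in $\ell_1$, return $B=0$.
> 3. Otherwise, append a uniformly chosen $u_j$ to $x$.
>
> Return as $B$ the number of tokens appended.

**Proposition 2.** *Algorithm 1 is complete for every model. If the margin is at least $\gamma$, it is sound against every policy. It makes at most $2NL$ requests.*

**Splitting policies.** Against a splitting provider, there is no need to compare distributions. Suppose that it reports a first token $u$ equal to the head of the text. The true first token extends $u$ and is a prefix of the text, so it must be $u$. Such a report is certainly true.

When $u$ really is the first token, it equals the head with probability $a(x,u)$. The auditor can estimate $1/a(x,u)$ from texts alone, by counting the requests at $xu$ until this event recurs. Weighting the certain reports by this count recovers the true distribution. The provider can withhold weight from a token, but it cannot add any. To keep the weights bounded for every model, we cap the count and compensate for the cap.

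> **Algorithm 2.** Set $r=\lceil\gamma^{-1}\log(4L^2/\varepsilon)\rceil$ and $N=rL$.
>
> *Checking $u$ at $x$.* Request $xu$ up to $r$ times, stopping at the first text $s'$ with $\mathrm{head}(us')=u$. Let $G$ be the index of that request, or $r+1$ if there is none.
>
> *A trial at $x$.* Request $x$, and let $u$ be the first reported token and $s$ the text. Return $(u,w)$, where $w$ is set as follows.
> - If $\mathrm{head}(s)=u$, check $u$ and set $w=G$.
> - Otherwise, with probability $1/(r+1)$, check $u$ and set $w=(r+1)\mathbf 1\{G=r+1\}$. With the remaining probability, set $w=0$.
>
> *The baseline.* Start at $x=(q,\varnothing)$ with $W=1$. While $x$ is incomplete:
> 1. Run $N$ trials $(u_j,w_j)$ at $x$ and multiply $W$ by $\bar w=\frac1N\sum_jw_j$.
> 2. If $W=0$, return $B=0$. Otherwise, choose $j$ with probability proportional to $w_j$ and append $u_j$ to $x$.
>
> Return as $B$ the product of $W$ and the number of tokens appended.

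**Proposition 3.** *Algorithm 2 is complete for every model, with $\mathbb E[B]=\mu(q)$ for a faithful provider. If the margin is at least $\gamma$, it is sound against every splitting policy. Against such a policy, it makes at most $3rL^2$ requests in expectation.*

### 3.2 Constructing a Sequential Test via Supermartingales

In round $i$, the auditor makes a billed request $Q_i$, receives $\widetilde T_i$, and computes a baseline $B_i$ for $Q_i$. Let $\lambda=\varepsilon/(32L^2)$, $M_0=1$ and
$$M_i=M_{i-1}\exp\Big(\lambda\big(\mathrm{len}(\widetilde T_i)-B_i-\varepsilon/4\big)\Big).$$
The auditor flags the provider in round $\tau=\inf\{i:M_i>1/\alpha\}$. Write $\ell_\alpha=1+\log(1/\alpha)$.

**Theorem 4.** *With either baseline, the audit has level $\alpha$ on every model. Suppose, in addition, that the margin is at least $\gamma$ and, if Algorithm 2 is used, that the policy is splitting. Then:*

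*(i) For every $n$,*
$$\mathbb E\Big[\sum_{i\le\tau\wedge n}\Delta_i\Big]\le\frac{3\varepsilon}4\,\mathbb E[\tau\wedge n]+\frac{32L^2\ell_\alpha}{\varepsilon}.$$

*(ii) If the intensity is at least $\varepsilon$, then $\mathbb E[\tau]\le128L^2\ell_\alpha/\varepsilon^2$. The expected total number of requests is*
$$O\!\left(\frac{L^7\big(|\mathcal V|+\log(8L^2/\varepsilon)\big)\ell_\alpha}{\gamma^{2k}\varepsilon^4}\right)\ \text{ with Algorithm 1},\qquad O\!\left(\frac{L^4\log(4L^2/\varepsilon)\,\ell_\alpha}{\gamma\varepsilon^2}\right)\ \text{ with Algorithm 2}.$$

Part (i) needs no assumption on the intensity. For a horizon $n\ge\ell_\alpha$, choosing $\varepsilon=L\sqrt{\ell_\alpha/n}$ bounds the expected net overcharge on the billed requests by $33L\sqrt{n\ell_\alpha}$. The bound covers providers that mix large overcharges with small undercharges, the strategy that Hoque et al. (2026) use against the audit of Velasco et al. (2025b).

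The auditor does not need to know $\varepsilon$ or $\gamma$.

**Corollary 5.** *There is a single audit, depending only on $\mathcal V$, $L$ and $\alpha$, that has level $\alpha$ on every model and the following property. On every model of margin $\gamma>0$, it flags every policy of intensity at least $\varepsilon>0$ with probability one. For fixed $k$, its expected number of requests is polynomial in $L$, $|\mathcal V|$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\alpha)$.*

## 4 The Cost of Auditing Without Model Access

Algorithm 2 is optimal up to its logarithmic factor. That factor disappears if level $\alpha$ is required only on models of margin at least $\gamma$.

Consider the audits that have level $\alpha$ on all such models. Let $C(L,\gamma,\varepsilon,\alpha)$ be the best worst-case expected number of requests until a flag. The worst case is over vocabularies, prompt distributions, models of margin at least $\gamma$, and splitting policies of intensity at least $\varepsilon$.

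**Theorem 6.** *For $L\ge5$, $\gamma\le1/4$, $\varepsilon\le L/100$ and $\alpha\le1/2$,*
$$C(L,\gamma,\varepsilon,\alpha)=\Theta\!\left(\frac{L^4\log(1/\alpha)}{\gamma\,\varepsilon^2}\right),$$
*with absolute constants. The lower bound holds with five tokens, one prompt and a static policy.*

In the hard instance, one rare token switches the model to a more economical tokenization for the rest of the response. Understating its probability by about $\varepsilon/L^2$ raises the bill by $\varepsilon$. The evidence of this in any one request is only of order $\gamma(\varepsilon/L^2)^2$.

For policies that also merge tokens, the exponential dependence on $k$ in Theorem 4 cannot be removed.

**Proposition 7.** *Let $k\ge2$, $\gamma\le1/4$ and $L=3$. There are a vocabulary of $k+1$ tokens, a model of margin $\gamma$ and a static policy of intensity at least $1/10$ with the following property. Any audit with level $\alpha$ on all models of margin at least $\gamma$ flags this provider within $m$ requests with probability at most $\alpha+m\big(\gamma/(1-\gamma)\big)^{k-1}$.*

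## 5 Auditing with Temperatures

Some services do not continue partial responses, but do let the user set the temperature. They may also hide part of the response and report only a token count.

Fix one prompt and assume $|\mathcal V|\ge3$. Let $\mathcal N$ be the set of incomplete responses, and write a model as $p=(p_t)_{t\in\mathcal N}$. At inverse temperature $\beta>0$, generation uses the model $p^\beta$ given by $p^\beta_t(v)\propto p_t(v)^\beta$.

The user sees $\varphi(T)$, where $\varphi$ is a known function of the complete response. We call $\varphi$ *unresolved* if it is nonconstant on the completions of every $t\in\mathcal N$. This holds for $\varphi=\mathrm{str}$. It also holds if any part of the text is hidden, as long as the user is told whether the response ended in $\bot$ or was truncated.

We call $p$ *generic* if it has full support and the numbers
$$z_{t,v}=\log\frac{p_t(v)}{p_t(\bot)},\qquad t\in\mathcal N,\ v\ne\bot,$$
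are linearly independent over $\mathbb Q$. Lebesgue-almost every model is generic. Let $K=|\mathcal V|^{2|\mathcal N|}$.

**Theorem 8.** *Let $\varphi$ be unresolved, let $p$ be generic, and let $p'$ be any model with the same $\mathcal V$ and $L$. Suppose that $\varphi(T)$ has the same distribution under $p^\beta$ and $(p')^\beta$ for $K$ distinct values of $\beta$. Then $\mathrm{len}(T)$ has the same distribution under both, for every $\beta>0$.*

Thus a provider that preserves the visible output at all these temperatures cannot attribute its inflated bills to a different model.

**Corollary 9.** *Let $\varphi$ be unresolved and fix $K$ distinct temperatures. Suppose that the provider answers each request with the true $\varphi(T)$ and an adaptively chosen count in $[0,L]$. There is an audit that uses only $\mathcal V$, $L$ and $\varphi$, makes no continuation requests, and has level $\alpha$ on every model. If the model is generic, then almost surely either the provider is flagged, or its average overcharge tends to zero at each of the $K$ temperatures.*

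Some genericity is necessary. Take $\mathcal V=\{\mathtt a,\mathtt b,\mathtt{ab},\bot\}$ and $L=3$. The model starts with $\mathtt a$ or $\mathtt{ab}$ at odds $\omega:1$, follows $\mathtt a$ with $\mathtt b$ or $\bot$ at odds $\omega:1$, and otherwise emits $\bot$. There are two possible texts, and $\mathtt a\bot$ has probability $\omega^\beta/(1+\omega^\beta)^2$. Replacing $\omega\ne1$ by $1/\omega$ preserves this probability at every temperature but changes the expected length.

## 6 Discussion and Limitations

**Model access.** Our audits need no weights, probabilities or reference deployment, but they pay for this in requests. Theorem 6 shows that the cost is inherent in the worst case. Model access therefore remains valuable when it is available. The audits of Section 3 also need the provider to accept prefixes as token sequences, and we do not cover prefixes supplied as plain text.

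**Reporting policies.** The text must come from the model on every request, including those made only for the audit. A provider that alters the text, for instance by retokenizing a supplied prefix before running the model, falls outside our guarantees. Some such restriction is unavoidable: a provider that consistently emulates another model is indistinguishable from a faithful provider of that model.

**The margin.** The margin of a real model may be very small, since some word fragments have an almost certain completion. This affects power but never validity. For Algorithm 2, the proof uses the margin only at the tokens that the provider reports falsely.

**Evaluation.** Our results are theoretical, and we have not measured margins or audited real services. For arbitrary policies, our upper and lower bounds do not match. Theorem 8 is an identifiability result: its number of temperatures is enormous, and it does not give a practical audit of hidden reasoning.

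## 7 Conclusions

A provider that misreports tokens but preserves text can be audited without access to its model. If it accepts token-level continuation requests and the margin is positive, the tokenizer suffices, and we have determined the minimax cost against splitting policies. If it only offers a choice of temperature, its token counts are still identifiable for almost every model. Whether the structure of real models allows much cheaper audits remains open.

## Appendix A: Proofs

We use two facts throughout. First, conditional on the past, the text returned on request $x$ is distributed as $\mathrm{str}(T)$ with $T\sim P_x$, whatever the policy. Second, for incomplete $x$,
$$\mu(x)=\sum_uP(u\mid x)\,\mu(xu).\tag{1}$$

### A.1 Proof of Proposition 1

For each prompt, the reports of a static policy are independent draws from a fixed distribution on complete responses. By the chain rule, this is the output distribution of some model. A faithful provider of that model produces the same transcript distribution, and it is flagged with probability at most $\alpha$. ∎

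### A.2 Proof of Proposition 2

There are at most $L$ steps, each with $2N$ requests. Fix a step at context $x$ and condition on the past. Regard distributions on $\mathcal V$ as row vectors, with $e_u$ the point mass at $u$. Put $p=P(\cdot\mid x)$ and
$$A_{u,y}=\Pr_{T\sim P_{xu}}\big[\mathrm{head}(u\,\mathrm{str}(T))=y\big].$$
Given everything that precedes the corresponding request, $y_j$ has law $pA$ and $y'_j$ has law $e_{u_j}A$. Let $\hat p,\hat y,\hat y'$ be the empirical distributions of $(u_j),(y_j),(y'_j)$, and let $D=\|\hat y-\hat y'\|_1$.

*Completeness.* For a faithful provider, the vectors $e_{y_j}-e_{y'_j}$ are independent, have mean zero, and have squared Euclidean norm at most 2. By Cauchy–Schwarz,
$$\mathbb E[D]\le\sqrt{2|\mathcal V|/N}\le\theta/4.$$
Changing one pair $(y_j,y'_j)$ changes $D$ by at most $4/N$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr[D>\mathbb ED+s]\le e^{-Ns^2/8}$. Taking $s=\theta/2$,
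$$\Pr[D>\theta]\le e^{-N\theta^2/32}\le\varepsilon/(8L^2).$$
Without step 2, the algorithm would generate an exact sample from the model. Step 2 intervenes with total probability at most $\varepsilon/(8L)$, and then lowers the output by at most $L$. Hence $\mathbb E[B]\ge\mu(q)-\varepsilon/8$. Also $B^2\le L^2$.

*Soundness.* Write $A=J+U$, where $J$ is the diagonal part. If $U_{u,y}>0$, then $y$ has more characters than $u$. Therefore $(UJ^{-1})^k=0$ and
$$A^{-1}=J^{-1}\sum_{j<k}(-UJ^{-1})^j.$$
The diagonal entries of $J$ are at least $\gamma$, and the row sums of $U$ are at most $1-\gamma$. So every row vector $v$ satisfies
$$\|vA^{-1}\|_1\le\frac1\gamma\sum_{j<k}\Big(\frac{1-\gamma}\gamma\Big)^j\|v\|_1\le\gamma^{-k}\|v\|_1,\tag{2}$$
where we used $\sum_{j<k}b^j\le(1+b)^{k-1}$ for $b\ge0$.

Under any policy, $e_{y_j}-pA$ and $e_{y'_j}-e_{u_j}A$ are martingale difference sequences whose terms have expected squared norm at most 1. Hence $\mathbb E\|\hat y-pA\|_1$ and $\mathbb E\|\hat y'-\hat pA\|_1$ are both at most $\sqrt{|\mathcal V|/N}\le\theta/2$. Now
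$$(\hat p-p)A=(\hat pA-\hat y')+(\hat y'-\hat y)+(\hat y-pA),$$
so (2) gives
$$\mathbb E\big[\mathbf 1\{D\le\theta\}\,\|\hat p-p\|_1\big]\le2\theta\gamma^{-k}=\varepsilon/L^2.$$
Since $0\le\mu\le L$, equation (1) yields
$$\mathbb E\Big[\mathbf 1\{D\le\theta\}\sum_u\hat p(u)\mu(xu)\Big]\le\mu(x)+\frac L2\cdot\frac{\varepsilon}{L^2}.$$

Consider the process that equals $\mu$ of the current context, and drops to $0$ if step 2 returns. It starts at $\mu(q)$ and ends at $B$. Its expectation increases by at most $\varepsilon/(2L)$ in each of at most $L$ steps. Thus $\mathbb E[B]\le\mu(q)+\varepsilon/2$. ∎

### A.3 Proof of Proposition 3

*One trial.* Condition on the past. Let $U$ be the true first token, $\widetilde U$ the reported one, and $s$ the text. Fix $u$ and write $a=a(x,u)$.

A check uses only fresh texts. Given the report, with $\widetilde U=u$, the mean of $w$ is therefore
$$c_1=\sum_{j=0}^r(1-a)^j\ \text{ if }\mathrm{head}(s)=u,\qquad c_0=(1-a)^r\ \text{ otherwise}.$$
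For every $a\in[0,1]$, we have $ac_1+(1-a)c_0=1$. Given $U=u$, the event $\mathrm{head}(s)=u$ has probability $a$. Dropping the condition $\widetilde U=u$ gives
$$\mathbb E\big[w\,\mathbf 1\{\widetilde U=U=u\}\big]\le P(u\mid x)\big(ac_1+(1-a)c_0\big)=P(u\mid x),\tag{3}$$
with equality for a faithful provider.

If a splitting policy reports $u\ne U$, then $u$ is a proper prefix of $U$, so $\mathrm{head}(s)\ne u$. When the margin is at least $\gamma$, it follows that
$$\mathbb E\big[w\,\mathbf 1\{\widetilde U\ne U\}\big]\le\xi:=(1-\gamma)^r\le\varepsilon/(4L^2).\tag{4}$$

The case $\mathrm{head}(s)=\widetilde U$ requires $\widetilde U=U$. Its checks therefore cost at most $\sum_uP(u\mid x)\,ac_1\le1$ requests in expectation. The checks in the other case cost at most $r/(r+1)$ in expectation. So a trial costs at most 3 requests in expectation, and there are at most $NL=rL^2$ trials.

*One step.* Let $u^*$ be the appended token. Given the trials, the mean of $\bar w\,g(u^*)$ is $\frac1N\sum_jw_jg(u_j)$ for any function $g$. For $g\ge0$, equations (3) and (4) give
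$$\mathbb E[\bar w\,g(u^*)]\le\sum_uP(u\mid x)g(u)+\xi\max_ug(u).\tag{5}$$
For a faithful provider of any model, (5) is an equality without the last term.

Let $W_i$ and $x_i$ be the weight and context after $i$ steps, held constant once the algorithm has returned. Then $B=W_L\,\mu(x_L)$.

*Completeness.* By (1) and the equality case of (5), $W_i\mu(x_i)$ is a martingale. Hence $\mathbb E[B]=\mu(q)$. The weights within a step are independent, lie in $[0,r+1]$ and have mean 1, so each has variance at most $r$. Thus $\mathbb E[\bar w^2\mid\text{past}]\le1+r/N=1+1/L$, and
$$\mathbb E[B^2]\le L^2(1+1/L)^L\le3L^2.$$

*Soundness.* Taking $g=1$ in (5) gives $\mathbb E[W_i]\le(1+\xi)^i$. Taking $g(u)=\mu(x_iu)$ gives
$$\mathbb E[W_{i+1}\mu(x_{i+1})]\le\mathbb E[W_i\mu(x_i)]+\xi L(1+\xi)^i.$$
Summing over $i<L$ and using $\xi L\le1/4$,
$$\mathbb E[B]\le\mu(q)+L\big((1+\xi)^L-1\big)\le\mu(q)+2\xi L^2\le\mu(q)+\varepsilon/2.\qquad∎$$

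### A.4 Proof of Theorem 4

Let $X_i=\mathrm{len}(\widetilde T_i)-B_i$. Since $B_i\ge0$, we have $\lambda X_i\le\lambda L\le1$.

For a faithful provider, completeness gives $\mathbb E[X_i\mid\text{past}]\le\varepsilon/8$ and $\mathbb E[X_i^2\mid\text{past}]\le L^2+3L^2$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$\mathbb E[e^{\lambda X_i}\mid\text{past}]\le1+\lambda\varepsilon/8+4\lambda^2L^2=1+\lambda\varepsilon/4\le e^{\lambda\varepsilon/4}.$$
So $M$ is a nonnegative supermartingale with $M_0=1$. By Ville's inequality (Ville, 1939), it ever exceeds $1/\alpha$ with probability at most $\alpha$.

Under the additional hypotheses, the baseline is sound. The true response to $Q_i$ has mean length $\mu(Q_i)$, so
$$\mathbb E[X_i\mid\text{past}]\ge\mathbb E[\Delta_i\mid\text{past}]-\varepsilon/2.$$
Each round raises $\log M$ by at most 1, so $\log M_{\tau\wedge n}\le\ell_\alpha$. The event $\{i\le\tau\}$ is determined before round $i$. Hence
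$$\ell_\alpha\ge\mathbb E[\log M_{\tau\wedge n}]\ge\lambda\,\mathbb E\Big[\sum_{i\le\tau\wedge n}\big(\Delta_i-3\varepsilon/4\big)\Big],$$
which is (i).

If the intensity is at least $\varepsilon$, the right side is at least $\lambda\varepsilon\,\mathbb E[\tau\wedge n]/4$. Monotone convergence gives the bound on $\mathbb E[\tau]$. Conditional on the past, a round costs at most $1+2NL$ requests with Algorithm 1, and at most $1+3rL^2$ in expectation with Algorithm 2. Multiplying by $\mathbb E[\tau]$ gives (ii). ∎

### A.5 Proof of Corollary 5

For each $j\ge1$, run a copy of the audit with Algorithm 1 and parameters $\varepsilon_j=\gamma_j=2^{-j}$ and $\alpha_j=\alpha2^{-j}$. Copy $j$ makes the requests whose serial numbers are odd multiples of $2^{j-1}$. Flag as soon as any copy does.

The preceding proofs condition on the entire past, so interleaving does not affect them. The level is at most $\sum_j\alpha_j=\alpha$. Let $j\ge1$ be the least index with $2^{-j}\le\min(\varepsilon,\gamma)$. Theorem 4(ii) applies to copy $j$, and the total number of requests is at most $2^j$ times the number that this copy needs. ∎

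### A.6 Proof of Theorem 6

#### Upper bound

Use Algorithm 2 with $N=\lceil2L/\gamma\rceil$ and no cap. That is, if $\mathrm{head}(s)=u$, check until the first success and set $w=G$. Otherwise, set $w=0$.

On a model of margin at least $\gamma$, the argument of A.3 applies with $c_1=1/a$, $c_0=0$ and $\xi=0$. For a faithful provider,
$$\mathbb E[w^2\mid U=u]=a\cdot\frac{2-a}{a^2}\le\frac2\gamma,$$
so again $\mathbb E[\bar w^2\mid\text{past}]\le1+1/L$. The routine is therefore complete and sound on these models, at an expected cost of $O(L^2/\gamma)$. The argument of A.4 gives the upper bound.

#### Lower bound

*The models.* Let $\mathcal V=\{\mathtt a,\mathtt b,\mathtt c,\mathtt{ab},\bot\}$ and $n=\lfloor(L-1)/2\rfloor$, so that $n\ge2$ and $n\ge L/3$. For $0<p\le1/(2n)$, the model $\mathcal M_p$ writes $n$ blocks and then $\bot$. It begins in slow mode.

- In *slow* mode, with probability $p$ the block is the single token $\mathtt{ab}$, and the mode becomes fast. Otherwise, the block is $\mathtt a$ followed by $\mathtt c$ with probability $\gamma/(1-p)$, or by $\mathtt b$ with the remaining probability.
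- In *fast* mode, the block is the single token $\mathtt{ab}$ with probability $1-\gamma$, and the two tokens $\mathtt a,\mathtt c$ otherwise.

At every context that these rules cannot reach, the model emits $\bot$. The set of such contexts does not depend on $p$. Only the token $\mathtt a$ can be extended, and it is followed by $\mathtt b$ with probability at most $1-\gamma$. So the margin is at least $\gamma$.

The following description is equivalent. The texts of the blocks are independent, equal to $\mathtt{ac}$ with probability $\gamma$ and to $\mathtt{ab}$ otherwise. Each block with text $\mathtt{ab}$ tosses a coin with heads probability $p/(1-\gamma)$. From the first head onward, these blocks are single tokens. In particular, the distribution of the text from a block boundary does not depend on $p$.

Block $j+1$ starts in slow mode with probability $(1-p)^j$. A slow block has $2-p$ tokens on average, and a fast block has $1+\gamma$. The mean length is thus
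$$m(p)=1+n(1+\gamma)+(1-p-\gamma)\sum_{j<n}(1-p)^j.$$
For $p\le1/(2n)$ and $\gamma\le1/4$,
$$-m'(p)\ge(1-p-\gamma)\sum_{1\le j<n}j(1-p)^{j-1}\ge\frac12\cdot\frac12\cdot\frac{n^2}4=\frac{n^2}{16}.$$
Set $p=1/(2n)$, $\eta=16\varepsilon/n^2$ and $p'=p-\eta$. Since $\varepsilon\le L/100<n/32$, we have $p'>0$. Moreover, $m(p')-m(p)\ge\varepsilon$.

*The policy.* The provider serves $\mathcal M_p$. It answers faithfully at fast and unreachable contexts. At a slow context, it looks for the first token $\mathtt{ab}$ in the continuation and answers faithfully if there is none. If there is one, it answers faithfully with probability $p'/p$. Otherwise, it splits that token. It then tosses a coin with heads probability $p'/(1-\gamma)$ at each later token $\mathtt{ab}$, and splits those that precede the first head.

Condition on the text and on the report still being in slow mode. The next block with text $\mathtt{ab}$ is then reported as one token with probability $p'/(1-\gamma)$, whichever the true mode is. Hence, from any block boundary, the report has exactly the distribution of $\mathcal M_{p'}$. The policy is static and splitting, and its intensity is at least $\varepsilon$.

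*The information in a request.* Compare this provider with a faithful provider of $\mathcal M_{p'}$. Their answer distributions differ only at contexts in the middle of a slow block, and there only in the first token. That token is $\mathtt c$ with probability $b=\gamma/(1-p)$ for the former and $b'=\gamma/(1-p')$ for the latter.

We have $|b-b'|\le2\gamma\eta$ and $b'(1-b')\ge\gamma/2$. The relative entropy of any one answer is therefore at most
$$\frac{(b-b')^2}{b'(1-b')}\le8\gamma\eta^2.$$

Let $R$ be the number of requests until the misreporting provider is flagged, and assume $\mathbb E[R]<\infty$. Let $g_j$ and $g'_j$ be the probabilities of a flag within $j$ requests under the two providers. Then $g_j\to1$ and $g'_j\le\alpha$. The chain rule and the data processing inequality give
$$8\gamma\eta^2\,\mathbb E[R]\ge g_j\log\frac{g_j}{g'_j}+(1-g_j)\log\frac{1-g_j}{1-g'_j}\ge g_j\log\frac{g_j}\alpha+(1-g_j)\log(1-g_j).$$
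Letting $j\to\infty$,
$$\mathbb E[R]\ge\frac{\log(1/\alpha)}{8\gamma\eta^2}=\frac{n^4\log(1/\alpha)}{2048\,\gamma\varepsilon^2}.$$
Since $n\ge L/3$, this proves the lower bound. ∎

### A.7 Proof of Proposition 7

Let $\mathcal V=\{\mathtt a,\mathtt a^2,\dots,\mathtt a^k,\bot\}$. We define two models that differ only in their first token. After a first token $\mathtt a^j$ with $j<k$, both emit $\mathtt a$ with probability $1-\gamma$ and $\bot$ otherwise. After any other nonempty prefix, they emit $\bot$. Both have margin $\gamma$.

Put $\rho=\gamma/(1-\gamma)\le1/3$ and $\delta_j=(-\rho)^{k-1-j}$ for $1\le j<k$. Let $S=\sum_{j<k}\delta_j\in[2/3,1]$, $\delta_k=-S$, and $Z=\|\delta\|_1/2\in[1,5/4]$. The first token is $\mathtt a^j$ with probability $\max(-\delta_j,0)/Z$ under $\mathcal M$, and with probability $\max(\delta_j,0)/Z$ under $\mathcal M'$.

For $2\le j<k$, the two probabilities of the text $\mathtt a^j\bot$ differ by $(\gamma\delta_j+(1-\gamma)\delta_{j-1})/Z=0$. For $j=1$ they differ by $\gamma\delta_1/Z$, and for $j=k$ by the opposite amount. So the text distributions are at total variation distance
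$$\nu\le\gamma\rho^{k-2}\le\min(1/4,\ \rho^{k-1}).$$
The mean length under $\mathcal M'$ exceeds that under $\mathcal M$ by $(1-\gamma)S/Z\ge2/5$.

The provider serves $\mathcal M$. At the empty prefix, it reports a tokenization drawn from $\mathcal M'$ conditional on the text, if that text is possible under $\mathcal M'$. In all other cases, it is faithful. Each answer is then within total variation distance $\nu$ of a faithful answer from $\mathcal M'$.

All response lengths are 2 or 3, so the intensity is at least $2/5-\nu\ge1/10$. Coupling the two interactions request by request bounds the probability of a flag within $m$ requests by $\alpha+m\nu$. ∎

### A.8 Proof of Theorem 8

Let $d=|\mathcal V|\ge3$. The Newton polytope of a Laurent polynomial is the convex hull of its exponent vectors. We use four classical facts.

- A real sum $\sum_{j=1}^mb_je^{\omega_j\beta}$ with distinct exponents and nonzero coefficients has at most $m-1$ real zeros.
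- For $c\ge1$ and $m\ge2$, the polynomial $1+y_1^c+\dots+y_m^c$ is irreducible over $\mathbb C$.
- The Newton polytope of a product is the Minkowski sum of those of its factors (Ostrowski's theorem; see Gao, 2001).
- Every Minkowski summand of a simplex is a point or a positive homothet of that simplex (Grünbaum, 2003, Section 15.1).

**Lemma 10.** *Let $Z=1+y_1^c+\dots+y_{d-1}^c$. Let $H\ne0$ be a Laurent polynomial over $\mathbb C$, possibly in more variables, with at most $d$ terms. If $Z$ divides $H$, then $H/Z$ has a single term.*

*Proof.* The Newton polytope of $H$ has the $(d-1)$-dimensional simplex of $Z$ as a summand, and it has at most $d$ vertices. So it is itself a $(d-1)$-dimensional simplex, homothetic to that of $Z$, and every term of $H$ is a vertex. After dividing by a monomial,
$$H=b_0+b_1y_1^{c'}+\dots+b_{d-1}y_{d-1}^{c'},$$
with an integer $c'\ge c$ and all $b_j\ne0$. No variable divides $Z$, so $Z$ divides this $H$ in the ordinary polynomial ring.

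Choose $\zeta$ with $\zeta^c=-1$. For $y_1$ near $0$, set $y_2=\zeta(1+y_1^c)^{1/c}$, and set the other variables to $0$. Then $Z=0$, so
$$b_0+b_1y_1^{c'}+b_2\zeta^{c'}(1+y_1^c)^{c'/c}\equiv0.$$
The last summand has a nonzero coefficient at $y_1^c$, which forces $c'=c$. The Newton polytope of $H/Z$ is therefore a point. ∎

Encode the values of $\varphi$ as distinct numbers in $[0,1]$. For a model $h=(h_t)$, let $f(h)$ be the mean of $\varphi(T)$, let $f_t(h)$ be its mean when generation starts from $t$, and let $R_t(h)$ be the probability of reaching $t$. These are polynomials in $h$. We view $\mathcal N$ as a complete $(d-1)$-ary tree, and call $h_t$ the *block* of node $t$.

**Step 1: an identity of rational functions.** Define
$$Z_t(\beta)=1+\sum_{v\ne\bot}e^{\beta z_{t,v}},\qquad Z'_t(\beta)=\sum_vp'_t(v)^\beta.$$
A response can be generated by choosing a token independently at every node and following the choices from the root. Hence $f(p^\beta)$ has denominator $\prod_tZ_t$, and its numerator is a linear combination of the same $d^{|\mathcal N|}$ exponentials. The same holds for $p'$.

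After clearing denominators, $f(p^\beta)-f((p')^\beta)$ is an exponential sum with at most $K$ terms. It has $K$ zeros, so it vanishes identically.

Extend the numbers $z_{t,v}$ to a basis of the $\mathbb Q$-span of all exponents in the $Z_t$ and $Z'_t$. Divide the basis by a positive integer $c$, chosen so that every exponent has integer coordinates. For each resulting basis element $\omega$, introduce a variable $y=e^{\beta\omega}$. Distinct monomials give distinct exponentials, so $f(p^\beta)=f((p')^\beta)$ becomes an identity of rational functions in independent variables. In these variables,
$$Z_t=1+\sum_{v\ne\bot}y_{t,v}^c$$
is irreducible, and each $Z'_t$ is a nonzero Laurent polynomial with at most $d$ terms.

**Step 2: $p'$ is a rearrangement of $p$.** Fix $t\in\mathcal N$. Separating the responses that pass through $t$,
$$f=g+R_t\,\frac{f_{t\bot}+\sum_{v\ne\bot}y_{t,v}^c\,f_{tv}}{Z_t},$$
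where $g$, $R_t\ne0$ and the $f_{tv}$ do not involve the variables of node $t$.

The factor $Z_t$ cancels only if every $f_{tv}$ equals the constant $f_{t\bot}=\varphi(t\bot)$. Positive values of the variables give all full-support models, so these equalities would hold for all models by continuity. Taking deterministic models would make $\varphi$ constant on the completions of $t$, which is excluded.

Thus $Z_t$ divides the reduced denominator of $f$. By unique factorization, it divides $Z'_{\sigma(t)}$ for some node $\sigma(t)$. By Lemma 10, $Z'_{\sigma(t)}$ is a single term times $Z_t$. Different $Z_t$ involve disjoint sets of variables, so $\sigma$ is injective, and hence a bijection of $\mathcal N$. Comparing terms shows that the entries of $p'_{\sigma(t)}$ are a permutation of those of $p_t$.

So $p'=\Pi p$ for a coordinate permutation $\Pi$ that sends block $t$ to block $\sigma(t)$. The identity of Step 1, evaluated at all positive values of the variables and extended by continuity, now gives
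$$f(h)=f(\Pi h)\quad\text{for every model }h.\tag{6}$$

**Step 3: $\sigma$ preserves the tree.** The derivative of $f$ in block $t$, along a direction $\chi$ with $\sum_v\chi_v=0$, is
$$R_t(h)\sum_v\chi_vf_{tv}(h).\tag{7}$$
The first factor depends on exactly the blocks of the strict ancestors of $t$. The second depends only on the blocks of its strict descendants, and by Step 2 it is nonzero for some $\chi$.

It follows that, for $s\ne t$, some mixed derivative of $f$ in blocks $s$ and $t$ is nonzero if and only if one of the two nodes is an ancestor of the other. Call such nodes comparable. By (6), $\sigma$ and its inverse preserve comparability.

The number of nodes comparable with $t$ depends only on the depth of $t$. It strictly decreases with depth, since moving to a child gains one ancestor and loses at least two descendants. Hence $\sigma$ preserves depth, and so it also preserves ancestors and descendants.

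**Step 4: the lengths agree.** Differentiate (6) in block $t$, along a direction for which (7) is nonzero. This gives
$$R_t(h)\,F(h)=R_{\sigma(t)}(\Pi h)\,F'(h),\qquad F\not\equiv0.$$
By Step 3, the two probabilities depend only on the blocks of strict ancestors of $t$, while $F$ and $F'$ depend only on the blocks of its strict descendants. Fix the latter blocks so that $F\ne0$. Then $R_t(h)$ is a constant multiple of $R_{\sigma(t)}(\Pi h)$. Both have maximum 1 over all models, so they are equal.

Finally, for $0\le j<L$,
$$\Pr_h[\mathrm{len}(T)>j]=\sum_{t\in\mathcal N:\ \mathrm{len}(t)=j}R_t(h).$$
Since $\sigma$ preserves depth, this sum is the same for $h=p^\beta$ and for $\Pi h=(p')^\beta$. ∎

### A.9 Proof of Corollary 9

In each round, make one request at each of the $K$ temperatures. Record the encoded value of $\varphi$ and the reported count divided by $L$. Let $Y_n\in[0,1]^{2K}$ be the average of these records over the first $n$ rounds.

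Let $\mathcal S$ be the set of mean vectors of one round, over all models served faithfully. It is a continuous image of a product of simplices, so it is compact. Flag the provider if the $\ell_\infty$ distance from $Y_n$ to $\mathcal S$ exceeds
$$\sqrt{\frac{\log(8Kn^2/\alpha)}{2n}}.$$
For a faithful provider, Hoeffding's inequality and a union bound over the $2K$ coordinates bound the probability of this event in round $n$ by $\alpha/(2n^2)$. These bounds sum to less than $\alpha$.

Now let the model be generic. Almost surely, the averages of $\varphi(T)$ and of the true lengths converge to their means at each temperature. Suppose that this happens and that the provider is never flagged. Then every limit point of $Y_n$ lies in $\mathcal S$, so it is the mean vector of some model $p'$. That model matches the true mean of $\varphi$ at all $K$ temperatures.

The proof of Theorem 8 used only these $K$ equalities. Hence $p'$ also has the true mean lengths. So the average reported count converges to the true mean length at each temperature, and the average overcharge tends to zero. ∎
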